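# Adaptive Control Without the Nussbaum Property for Fractional-Order Systems with Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which gain functions can replace knowledge of the control direction when the plant has Caputo order $\alpha\in(0,1)$. At order one, the controller $u=\mathcal N(\delta)x$, $\dot\delta=|x|^p$ stabilizes every controllable scalar linear plant exactly when $\mathcal N$ has the Nussbaum property. It is shown that this property is not necessary at fractional order. Let $p\ge2$ and $p>1/\alpha$. The gain $A(\delta)\sin\delta$, with $A$ positive, nondecreasing and locally Lipschitz, stabilizes every such plant if and only if $A(\delta)/\delta^{\alpha/2}$ is unbounded. The gain $\delta^\gamma\sin\delta^\mu$, with $\gamma\ge0$ and $\mu>0$, does so if and only if $\gamma>\alpha\mu/2$, whereas order one requires $\gamma>\mu$. Sufficiency rests on a new inequality that limits the oscillation of the energy supplied to a fractional integrator. The inequality also yields decentralized tracking with prescribed accuracy for interconnected scalar subsystems with polynomially bounded interactions and bounded disturbances. Their control coefficients are Lipschitz, bounded and bounded away from zero, with unknown and possibly different signs. Two examples illustrate the results.

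## I. Introduction

In a decentralized control system, each local controller must act on its own measurements while other subsystems disturb it. The task is harder when the controller does not know the sign with which its input enters the plant.

Nussbaum [1] showed that an unknown sign can be overcome by a gain that oscillates with growing amplitude. Willems and Byrnes [2] reduced the design to $u=\mathcal N(\delta)x$, $\dot\delta=x^2$, where the running mean of $\mathcal N$ is unbounded above and below. This requirement is called the Nussbaum property. It and its stronger variants underlie results on approximate tracking [3], time-varying coefficients [4], [5], and interconnected systems [6]–[8]. The property can be avoided by changing the controller, for example through threshold switching [9] or funnel control [10]. External high-frequency dither has also been studied [11], [12]. For the controller of [2] and a first-order plant, however, the property is necessary.

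Fractional-order models arise in heat conduction and viscoelasticity [13], and Nussbaum gains have been applied to them as well. Khettab, Ladaci and Bensafia [14] considered chaotic systems. The closest work to the present one is that of Liang *et al.* [15], who coupled interconnected Caputo systems with integer-order updates of the Nussbaum arguments. Their gains, $e^{\delta^2}\sin(\pi\delta/2)$ and $\delta^2\sin(\pi\delta/2)$, come from the integer-order theory.

It seems not to have been asked whether the Nussbaum property is the right condition for such a loop. Two difficulties arise. First, the usual argument uses only a lower bound on the energy supplied to the plant, so it gives no information when the integral of $\mathcal N$ is bounded. Second, proving that a gain fails requires control of a nonlocal equation for all time, while the frequency of the gain tends to infinity.

This paper resolves both difficulties for $0<\alpha<1$ and a sufficiently large exponent in the update law. It makes three contributions.

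1. A variation inequality is proved for the fractional integrator. Over any $n$ time intervals, the energy exchanged is at most a constant times $n^{\alpha/2}$ times the net energy supplied, up to lower-order terms. The exponent is optimal.

2. The inequality gives a sufficient condition on $\mathcal N$ for decentralized tracking of interconnected scalar subsystems under Assumptions 1–3 below. The control directions may differ. The condition holds at every $\alpha<1$ for $\delta\sin\delta^2$, whose integral is bounded.

3. The stabilizing gains are determined exactly within a class of periodic waveforms with nondecreasing amplitude and power-law phase. The class contains both gains of [15]. For power-law amplitudes, the order of the regulation cost is also found.

Section II states the problem, and Section III presents the variation inequality. The controller is given in Section IV and analyzed in Section V. Section VI contains the examples, and Section VII concludes. The two longer proofs are in the appendices.

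## II. Preliminaries and Problem Formulation

### A. Preliminaries

Unless stated otherwise, $0<\alpha<1$. We write $a^{\langle r\rangle}=|a|^r\operatorname{sgn}a$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

For continuous $h$, the Caputo equation $\mathcal D^\alpha z=h$ means
$$z(t)=z(0)+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(s)\,ds .$$
For Lipschitz $z$, integration by parts in the usual definition gives
$$\mathcal D^\alpha z(t)=\frac{z(t)-z(0)}{\Gamma(1-\alpha)t^\alpha}+c_\alpha\int_0^t\frac{z(t)-z(s)}{(t-s)^{1+\alpha}}\,ds,\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)}. \tag{1}$$

***Lemma 1 [13]:*** Let $e_\pm(t)=t^{\alpha-1}E_{\alpha,\alpha}(\pm t^\alpha)$ be the Mittag–Leffler kernels, with Laplace transforms $1/(s^\alpha\mp1)$. For continuous $w$, the solution of $\mathcal D^\alpha x=\pm x+w$ is
$$x(t)=x(0)\Big(1\pm\int_0^te_\pm(s)\,ds\Big)+(e_\pm*w)(t). \tag{2}$$

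Folding the Laplace inversion contour onto the negative axis gives the standard representations
$$e_-=r_-,\qquad e_+=\frac{e^t}{\alpha}+r_+,\qquad r_\pm(t)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{\rho^\alpha e^{-\rho t}\,d\rho}{\rho^{2\alpha}\mp2\rho^\alpha\cos\pi\alpha+1}. \tag{3}$$
The denominator is at least $c(1+\rho^{2\alpha})$, so
$$0<r_\pm(t)\le C\min\{t^{\alpha-1},t^{-\alpha-1}\},\qquad 0<-r_\pm'(t)\le C\min\{t^{\alpha-2},t^{-\alpha-2}\}. \tag{4}$$
Evaluating the Laplace transform of $r_+$ at zero gives $\int_0^\infty r_+=(1-\alpha)/\alpha$.

The next lemma is Peetre's embedding into a Lorentz space.

***Lemma 2 [16, Theorem 4.1]:*** Let $v\in L^2(\mathbb R)$, and let $v^*$ be the decreasing rearrangement of $|v|$ on $(0,\infty)$. Then
$$\int_0^\infty v^*(s)^2s^{-\alpha}ds\le C[v]^2,\qquad [v]^2:=\iint_{s<t}\frac{(v(t)-v(s))^2}{(t-s)^{1+\alpha}}\,ds\,dt, \tag{5}$$
where $C$ depends only on $\alpha$.

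### B. Problem formulation

The plant consists of $N$ scalar subsystems
$$\mathcal D^\alpha x_i=g_i(t)u_i+f_i(t,x)+d_i(t),\qquad i=1,\dots,N, \tag{6}$$
where $x=(x_1,\dots,x_N)$. Controller $i$ measures only the error $z_i=x_i-y_{ri}$, where $y_{ri}$ is a reference signal.

***Assumption 1:*** Each $g_i$ is globally Lipschitz on $[0,\infty)$, bounded, and bounded away from zero. The bounds and signs are unknown, and the signs may differ.

***Assumption 2:*** Each $f_i$ is continuous, and locally Lipschitz in $x$ uniformly on bounded time intervals. For a known $m\ge0$ and an unknown $\theta$,
$$|f_i(t,x)|\le\theta\sum_{j=1}^N|x_j|\psi(x_j),\qquad\psi(s)=(1+|s|)^m .$$

***Assumption 3:*** The signals $d_i$, $y_{ri}$ and $\mathcal D^\alpha y_{ri}$ are continuous and bounded.

***Remark 1:*** System (6) has the form considered in [15], with one integrator per subsystem. Identical control directions are not required here. On the other hand, the coefficients must be Lipschitz and the growth polynomial.

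The objective is to keep all signals bounded and to achieve $\limsup_{t\to\infty}|z_i(t)|\le\lambda$ for a prescribed $\lambda$.

A *gain* is a locally Lipschitz function $\mathcal N:[1,\infty)\to\mathbb R$. Its primitive is $F(K)=\int_1^K\mathcal N(\delta)\,d\delta$. Necessary conditions will be derived from the simplest loop,
$$\mathcal D^\alpha x=ax+bu,\qquad u=\mathcal N(\delta)x,\qquad\dot\delta=|x|^p. \tag{7}$$
**Throughout the paper, $p\ge2$ and $\alpha p>1$.** The second condition makes the memory tail $t^{-\alpha}$ $p$-integrable at infinity.

***Definition 1:*** For a fixed $p$, a gain is *universal for order $\alpha$* if the following holds. For all $a\in\mathbb R$, $b\ne0$, $x(0)\in\mathbb R$ and $\delta(0)\ge1$, the solution of (7) is global, $\delta$ is bounded, and $x(t)\to0$.

***Remark 2:*** A gain is universal for order one if and only if it has the Nussbaum property
$$\limsup_{K\to\infty}\frac{F(K)}K=+\infty,\qquad\liminf_{K\to\infty}\frac{F(K)}K=-\infty. \tag{8}$$
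Both directions follow from the first integral
$$\tfrac1p|x|^p-a\delta-bF(\delta)=\text{const}. \tag{9}$$
For sufficiency, see [2], [10]. If (8) fails, then for $b=1$ or $b=-1$ and a large $a$ we have $a(\delta-1)+bF(\delta)\ge0$ for all $\delta\ge1$. With $\delta(0)=1$, (9) then gives $|x(t)|\ge|x(0)|$.

## III. Variation Inequality for the Fractional Integrator

Condition (8) measures the size of $F$. At fractional order, the number of its oscillations also matters. Define
$$\mathcal V_\alpha(K)=\sup\Big\{n^{-\alpha/2}\sum_{j=1}^n|F(\kappa_j)-F(\kappa_{j-1})|:\ n\ge1,\ 1\le\kappa_0\le\dots\le\kappa_n\le K\Big\}. \tag{10}$$
In place of (8), we use the condition
$$\limsup_{K\to\infty}\frac{\mathcal V_\alpha(K)}{K+|F(K)|}=\infty. \tag{11}$$

For $\lambda\ge0$, let $\operatorname{dz}(z)=\max\{|z|-\lambda,0\}\operatorname{sgn}z$ be the dead-zone function. The following theorem connects (11) with the dynamics.

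***Theorem 1:*** Let $0<\alpha<1$, $p\ge2$, $\alpha p>1$ and $\lambda\ge0$. Let $\varrho$ be globally Lipschitz on $[0,\infty)$, with $0<\varrho^-\le\varrho\le\varrho^+$. Suppose that $\mathcal D^\alpha z$ is continuous on $[0,T]$. Put $\xi=\operatorname{dz}(z)$ and
$$Q(t)=\int_0^t\varrho\,\xi^{\langle p-1\rangle}\mathcal D^\alpha z\,ds,\qquad L=|\xi(0)|^p+\int_0^T|\xi|^p\,ds .$$
Then, for all $n\ge1$ and $0\le t_0\le\dots\le t_n\le T$,
$$\sum_{j=1}^n|Q(t_j)-Q(t_{j-1})|\le Cn^{\alpha/2}\big(Q(T)+CL\big). \tag{12}$$
The constant depends only on $\alpha$, $p$, $\varrho^\pm$ and the Lipschitz constant of $\varrho$.

***Proof:*** The proof is given in Appendix A.

***Remark 3:*** For $p=2$, $\lambda=0$ and $\varrho=1$, $Q$ is the energy supplied to a fractional capacitor with voltage $z$. Inequality (12) says that repeated charging and discharging must be paid for by dissipation. No such bound holds for $\alpha=1$. In that case $z=\sin(\pi t/T)$ exchanges a fixed amount of energy, although $Q(T)=0$ and $L\to0$ as $T\to0$.

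***Remark 4:*** Lower bounds for $Q(T)$ follow from known convexity inequalities for fractional derivatives [17], [18]. The new content of (12) is the bound on the variation. Its proof uses a quantitative form of the classical fact that indicators of intervals are multipliers of $H^s$ for $s<1/2$ [19].

***Remark 5:*** Theorem 1 of [15], in its arXiv version, is not used here. It infers boundedness of $\delta$ from $V\ge0$ and $\mathcal D^\alpha V\le-cV+(g\mathcal N(\delta)+1)\dot\delta+\zeta$ with $\zeta>0$. This inference fails on an infinite interval, as $V=0$, $g=1$ and $\dot\delta=\zeta/(1+(\mathcal N(\delta)+1)^2)$ show.

## IV. Decentralized Adaptive Controller Design

Choose an accuracy $\lambda>0$. If all $d_i$ and $y_{ri}$ vanish, $\lambda=0$ is also allowed. Choose $p$ with
$$p\ge2,\qquad\alpha(p+m)>1+m. \tag{13}$$
This implies $\alpha p>1$ and requires only a lower bound on $\alpha$. With $\xi_i=\operatorname{dz}(z_i)$, the control and update laws are
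$$u_i=\mathcal N(\delta_i)\psi(z_i)z_i,\qquad\dot\delta_i=|\xi_i|^{p-1}|z_i|\psi(z_i),\qquad\delta_i(0)\ge1. \tag{14}$$
The structure, including the dead zone, follows [2], [3]. What changes is the class of admissible gains.

The errors satisfy
$$\mathcal D^\alpha z_i=g_i\mathcal N(\delta_i)\psi(z_i)z_i+w_i,\qquad|w_i|\le C\Big(\lambda+\sum_{j=1}^N|z_j|\psi(z_j)\Big), \tag{15}$$
where $w_i=f_i(t,z+y_r)+d_i-\mathcal D^\alpha y_{ri}$. The bound follows from Assumptions 2 and 3, and $C$ may depend on $\lambda$.

Since $|z_i|>\lambda$ wherever $\xi_i\ne0$, we have $\lambda|\xi_i|^{p-1}\le\dot\delta_i$. Comparing $|z_i|$ with $|z_j|$ gives $|\xi_i|^{p-1}|z_j|\psi(z_j)\le\max\{\dot\delta_i,\dot\delta_j\}$. Hence
$$|\xi_i|^{p-1}|w_i|\le C\sum_{j=1}^N\dot\delta_j,\qquad\max\{|\xi_i|^p,|\xi_i|^{p+m}\}\le\dot\delta_i. \tag{16}$$

The closed loop is a Volterra system with locally integrable kernels and locally Lipschitz nonlinearities. It has a unique continuous solution on a maximal interval $[0,t_f)$, and this solution is unbounded if $t_f<\infty$ [20, Ch. 12].

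## V. Stability Analysis

### A. Sufficient condition

***Theorem 2:*** Let system (6) satisfy Assumptions 1–3, and let the gain satisfy (11). Apply (14), with $\lambda$ and $p$ chosen as in Section IV. Then every solution is global, all $x_i$, $u_i$ and $\delta_i$ are bounded, and
$$\limsup_{t\to\infty}|z_i(t)|\le\lambda,\qquad i=1,\dots,N.$$
In particular, the gain is universal for order $\alpha$.

***Proof:*** *Step 1: the $\delta_i$ are bounded.* Suppose that $\max_j\delta_j$ reaches a level $K>\max_j\delta_j(0)$. Let $T$ be the first such time, and choose $i$ with $\delta_i(T)=K$. Apply Theorem 1 to $z_i$ with $\varrho=1/|g_i|$. By (14) and (15),
$$Q(t)=\operatorname{sgn}(g_i)\big[F(\delta_i(t))-F(\delta_i(0))\big]+\int_0^t\varrho\,\xi_i^{\langle p-1\rangle}w_i\,ds .$$
All $\delta_j$ are at most $K$ on $[0,T]$. By (16), the last term has total variation at most $CK$, and $L\le CK$. These constants do not depend on $K$.

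Take any points $\kappa_j$ as in (10). Replacing them by $\max\{\kappa_j,\delta_i(0)\}$ changes the sum by at most $\int_1^{\delta_i(0)}|\mathcal N|$. The new points equal $\delta_i(t_j)$ for some $0\le t_0\le\dots\le t_n\le T$. Thus (12) gives
$$\mathcal V_\alpha(K)\le C\big(K+|F(K)|\big). \tag{17}$$
If $\max_j\delta_j$ were unbounded, (17) would hold for all large $K$. This contradicts (11).

*Step 2: the errors converge.* By Step 1 and (16), $\xi_j\in L^p(0,t_f)$ and $|\xi_j|^{1+m}\in L^{\bar p}(0,t_f)$, where $\bar p=(p+m)/(1+m)>1/\alpha$. Put $h_i=\mathcal D^\alpha z_i+z_i$. Since $\mathcal N(\delta_i)$ is bounded, (15) gives
$$|h_i|\le C\lambda+C\sum_j\big(|\xi_j|+|\xi_j|^{1+m}\big).$$
Therefore $h_i\in L^\infty+L^p+L^{\bar p}$.

By (4), $e_-\in L^r(0,\infty)$ for $1\le r<1/(1-\alpha)$. This range contains the exponents conjugate to $\infty$, $p$ and $\bar p$. Hölder's inequality and continuity of translation in $L^r$ show that $e_-*h_i$ is bounded and uniformly continuous. By (2), so is $z_i$. Hence $t_f=\infty$ and all signals are bounded. Finally, $\xi_i$ is uniformly continuous and belongs to $L^p$, so it tends to zero.

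The last assertion is the case $N=1$, $m=\lambda=0$. ∎

### B. Necessary condition

Let $\delta(0)=\kappa_0<\kappa_1<\cdots$ tend to infinity, with $\kappa_{j+1}\le2\kappa_j$. For the cells $J_j=[\kappa_j,\kappa_{j+1}]$, put
$$M_j=\Big(\frac{|J_j|}{\kappa_j}\Big)^{\alpha/2}\max_{J_j}|\mathcal N|+\frac1{|J_j|}\Big|\int_{J_j}\mathcal N(\delta)\,d\delta\Big|. \tag{18}$$

***Theorem 3:*** Consider (7) with $a=1$ and $x(0)\ne0$. There are $\varepsilon,c>0$, depending only on $\alpha$, $p$, $x(0)$ and $\delta(0)$, with the following properties.

1. If $|b|M_j\le\varepsilon$ for all $j<l$, then $\delta$ reaches $\kappa_l$ in finite time.
2. If $|b|M_j\le\varepsilon$ for all $j$, then the solution is global and $|x(t)|\ge ce^{t/2}$ for all $t\ge0$.

In particular, a gain is not universal if $\sup_jM_j<\infty$ for some choice of cells.

***Proof:*** The proof is given in Appendix B.

### C. Exact threshold

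The two conditions meet for gains of the form
$$\mathcal N(\delta)=A(\delta)S(\delta^\mu),\qquad\mu>0. \tag{19}$$

***Theorem 4:*** Let $0<\alpha<1$, $p\ge2$ and $\alpha p>1$. Let $S\not\equiv0$ be Lipschitz and periodic with mean zero. Let $A$ be positive, nondecreasing and locally Lipschitz, and suppose that $\delta^{1-\mu}A(\delta)$ is monotone, which is automatic if $\mu\le1$. For the gain (19), the following are equivalent.

- (i) $A(\delta)/\delta^{\alpha\mu/2}$ is unbounded.
- (ii) Condition (11) holds.
- (iii) The gain is universal for order $\alpha$.

If (i) fails, then for every $x(0)\ne0$ and $\delta(0)\ge1$, the solution of (7) with $a=1$ grows exponentially whenever $|b|$ is small enough.

***Proof:*** We first find a level that $F$ visits in every period. Let $\Pi$ be a period of $S$, and let $H$ be a primitive of $S$, which is also periodic. The function $\tilde F(s)=F(s^{1/\mu})$ satisfies $\tilde F'=BH'$, where
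$$B(s)=\mu^{-1}s^{1/\mu-1}A(s^{1/\mu})$$
is positive and monotone. Let $s^-,s^+\ge1$ be any global minimum point and any global maximum point of $H$, in either order. The second mean value theorem gives a point $s_0$ between them with
$$\tilde F(s^+)-\tilde F(s^-)=B(s^-)\big(H(s_0)-H(s^-)\big)+B(s^+)\big(H(s^+)-H(s_0)\big)\ge0 .$$
Thus $F_*=\sup_{s^-}\tilde F(s^-)$ is finite and lies between every $\tilde F(s^-)$ and every $\tilde F(s^+)$. By continuity, $\tilde F$ takes the value $F_*$ in every closed subinterval of $[1,\infty)$ of length $\Pi$.

(i) ⇒ (ii). For large $\sigma$, choose $K$ with $F(K)=F_*$ and $2\sigma^\mu\le K^\mu\le3\sigma^\mu$. The interval $[\sigma^\mu,2\sigma^\mu]$ contains $n\asymp\sigma^\mu$ disjoint intervals of a fixed length on which $S\ge c$. On each of them, $\tilde F$ increases by at least $c\sigma^{1-\mu}A(\sigma)$. Using the $\mu$th roots of their endpoints in (10) gives
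$$\mathcal V_\alpha(K)\ge c\,\sigma^{1-\alpha\mu/2}A(\sigma),\qquad K+|F(K)|\le C\sigma. \tag{20}$$
Hence (i) implies (11).

(ii) ⇒ (iii). This is contained in Theorem 2.

(iii) ⇒ (i). Fix $\delta(0)$. For every large integer $k$, choose a point at which $F=F_*$ and whose $\mu$th power lies in $[2k\Pi,(2k+1)\Pi]$. Consecutive points bound cells with $\int_{J_j}\mathcal N=0$ and $|J_j|/\kappa_j\le C\kappa_j^{-\mu}\le1$. Divide the remaining initial segment, starting at $\delta(0)$, into finitely many admissible cells. After enlarging $C$,
$$M_j\le CA(\kappa_{j+1})\kappa_{j+1}^{-\alpha\mu/2}\qquad\text{for all }j. \tag{21}$$
If (i) fails, the $M_j$ are bounded. Theorem 3 then gives the exponential growth, so (iii) fails. ∎

***Remark 6:*** The exponent in (12) cannot be lowered. Otherwise the proof of Theorem 2 would make $\delta^{\alpha/2}\sin\delta$ universal, contrary to Theorem 4.

***Remark 7:*** A formal calculation, not used in the proofs, explains the threshold. Let $\mathcal N=A\sin\delta$, and let $\omega=\dot\delta$ be large. Around its local mean $\bar x$, the state behaves like $\bar x\,[1+bA\omega^{-\alpha}\sin(\delta-\pi\alpha/2)]$. Since $x\,dt=x^{1-p}d\delta$ for $x>0$, the mean of $bu$ is approximately
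$$-\tfrac12(p-1)\cos(\pi\alpha/2)\,b^2A^2\omega^{-\alpha}\,\bar x .$$
This damping is independent of the sign of $b$ and vanishes at $\alpha=1$. Along an exponentially growing solution, $\omega\asymp\delta$, so its size is governed by $A^2/\delta^\alpha$. Averaging also produces a factor $b^2$ in [11], by means of an external dither. Here the oscillation is generated by the adaptation itself.

## VI. Examples

Both examples are treated analytically.

### A. Power-law gains

Let $\mathcal N(\delta)=\delta^\gamma\sin(\omega_0\delta^\mu)$ with $\gamma\ge0$ and $\mu,\omega_0>0$. Integration by parts shows that (8) holds exactly when $\gamma>\mu$. By Theorem 4, the gain is universal for order $\alpha<1$ exactly when $\gamma>\alpha\mu/2$. The critical exponent therefore jumps from $\mu/2$ to $\mu$ at $\alpha=1$.

| Gain | Orders $\alpha\in(0,1]$ for which it is universal (with $p\ge2$, $\alpha p>1$) |
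|---|---|
| $\delta^2\sin\delta$ | all |
| $\delta\sin\delta$, $\ \sqrt\delta\sin\delta$, $\ \delta\sin\delta^2$ | exactly $\alpha<1$ |
| $\delta^{1/3}\sin\delta$ | exactly $\alpha<2/3$ |

The same mechanism determines the cost of regulation, even for gains that have the Nussbaum property.

***Corollary 1:*** Let $0<\alpha<1$ and $\gamma>\alpha\mu/2$. Consider (7) with the above gain, $a=1$ and $x(0)=\delta(0)=1$. Then, uniformly for $0<|b|\le1$,
$$\delta(\infty)=1+\int_0^\infty|x|^p\,dt\asymp|b|^{-1/(\gamma-\alpha\mu/2)}. \tag{22}$$

***Proof:*** Let $\sigma$ be large, and suppose that $\delta(\infty)>3^{1/\mu}\sigma$. Then $\delta$ reaches the level $K$ of (20) at some time $T$. Apply Theorem 1 with $\varrho=1$ and $\lambda=0$. Here $Q=\delta-1+bF(\delta)$ and $L=K$, so $|b|\mathcal V_\alpha(K)\le CK$ with $C$ independent of $b$. By (20), $|b|\sigma^{\gamma-\alpha\mu/2}\le C$. This proves the upper bound.

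For the lower bound, use the cells of (21). Since $\delta$ is bounded, Theorem 3 shows that there is a first index $l$ with $|b|M_l>\varepsilon$, and that $\delta(\infty)\ge\kappa_l$. By (21), $\kappa_l\ge\kappa_{l+1}/2\ge c|b|^{-1/(\gamma-\alpha\mu/2)}$. ∎

For instance, take the gain $\delta^2\sin(\pi\delta/2)$ and the order $\alpha=0.8$ used in the simulations of [15]. The cost (22) is of order $|b|^{-5/8}$. At order one, (9) gives a cost of order $|b|^{-1}$.

### B. Heat conduction

Consider a semi-infinite rod with temperature $\vartheta(r,t)$, where $\vartheta_t=\vartheta_{rr}$ for $r>0$ and the initial temperature is uniform. The surface temperature $x(t)=\vartheta(0,t)$ is measured. The heat flux into the rod is
$$-\vartheta_r(0,t)=ax(t)+bu(t).$$
Here $a$ describes an unknown surface reaction and $b\ne0$ is an unknown actuator coefficient.

The half-line heat kernel gives
$$x(t)=x(0)+\int_0^t\frac{ax(s)+bu(s)}{\sqrt{\pi(t-s)}}\,ds,$$
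that is, $\mathcal D^{1/2}x=ax+bu$. Let $u=\delta^\gamma\sin(\delta)\,x$ and $\dot\delta=|x|^3$, with $\gamma\ge0$. By Theorem 4, the surface temperature is regulated for all $a$, $b$ and initial values if and only if $\gamma>1/4$. A lumped first-order model of the rod would require $\gamma>1$.

## VII. Conclusion

For Caputo plants of order below one, an unknown control direction can be overcome by gains without the Nussbaum property, because oscillation of the gain dissipates energy. For the gains and update exponents of Theorem 4, the exact requirement is that $A(\delta)/\delta^{\alpha\mu/2}$ be unbounded. The same gains give decentralized tracking under Assumptions 1–3. An exact criterion for arbitrary gains, and an extension to chains of several fractional integrators, remain open.

## Appendix A: Proof of Theorem 1

The proof has three parts.

**Part 1. Reduction and splitting.** Approximate $\mathcal D^\alpha z$ in $L^p(0,T)$ by functions in $C_c^\infty(0,T)$, keeping $z(0)$ fixed. The corresponding states are $C^1$. They converge uniformly to $z$, because $\alpha p>1$ implies $t^{\alpha-1}\in L^{p/(p-1)}(0,T)$. Both sides of (12) converge. We may therefore assume that $z$ is Lipschitz.

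Then $\xi$ and $v=\xi^{\langle p/2\rangle}$ are Lipschitz on $[0,T]$. Extend both by zero to $\mathbb R$. For a piecewise Lipschitz function $\phi$ with compact support, put
$$\mathbf D\phi(t)=c_\alpha\int_0^\infty\frac{\phi(t)-\phi(t-\tau)}{\tau^{1+\alpha}}\,d\tau .$$
Such a function satisfies $\|\phi-\phi(\cdot-\tau)\|_{L^1}=O(\min\{\tau,1\})$, which justifies the uses of Fubini's theorem below. Put also
$$G(t)=\int_0^\infty\frac{(v(t)-v(t-\tau))^2}{\tau^{1+\alpha}}\,d\tau,\qquad\text{so that}\qquad[v]^2=\int_0^\infty G\,dt<\infty .$$

By (1), $\dot Q=q_1+q_2+q_3$ on $(0,T)$, where
$$q_1=\varrho\,\xi^{\langle p-1\rangle}\mathbf D\xi,\qquad q_2=\varrho\,\xi^{\langle p-1\rangle}\mathcal D^\alpha(z-\xi),\qquad q_3=-\frac{\varrho\,\xi^{\langle p-1\rangle}\xi(0)}{\Gamma(1-\alpha)t^\alpha}.$$
We have $|z-\xi|\le\lambda$, and $z-\xi=\lambda\operatorname{sgn}\xi$ wherever $\xi\ne0$. Hence (1) gives $q_2\ge0$.

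For any $\epsilon>0$, Young's inequality gives
$$|\xi(0)||\xi|^{p-1}t^{-\alpha}\le\begin{cases}(\epsilon v^2+C_\epsilon|\xi(0)|^p)\,t^{-\alpha},&t\le1,\\ v^2+|\xi(0)|^pt^{-\alpha p},&t>1.\end{cases}$$
Since $v^2t^{-\alpha}\le\alpha G$ and $\alpha p>1$, we obtain, after renaming $\epsilon$,
$$\int_0^T|q_3|\,dt\le\epsilon[v]^2+C_\epsilon L. \tag{23}$$

**Part 2. Lower bound for $Q(T)$.** For real $a,b$, write $\tilde a=a^{\langle p/2\rangle}$ and $\tilde b=b^{\langle p/2\rangle}$. We use the comparison
$$c(\tilde a-\tilde b)^2\le a^{\langle p-1\rangle}(a-b)-\tfrac1p(\tilde a^2-\tilde b^2)\le C(\tilde a-\tilde b)^2, \tag{24}$$
which is standard for nonlocal forms; see, e.g., [21]. It is clear for $a=0$. Otherwise, homogeneity and symmetry reduce it to $a=1$. The middle expression is then positive for $b\ne1$, by strict convexity. Its ratio to $(1-\tilde b)^2$ tends to $2(p-1)/p^2$ as $b\to1$ and to $1/p$ as $|b|\to\infty$. This proves (24).

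Taking $a=\xi(t)$ and $b=\xi(t-\tau)$ and integrating in $\tau$ gives $q_1\ge cG+\varrho\,\mathbf D(v^2)/p$. By Fubini's theorem and a translation,
$$\int_0^T\varrho\,\mathbf D(v^2)\,dt=c_\alpha\int_0^Tv(s)^2\int_s^\infty\frac{\varrho(s)-\varrho(t)+\varrho(t)\mathbf 1_{\{t>T\}}}{(t-s)^{1+\alpha}}\,dt\,ds\ge c\int_T^\infty G\,dt-CL .$$
The last step uses $|\varrho(s)-\varrho(t)|\le C\min\{t-s,1\}$. Hence $\int_0^Tq_1\,dt\ge c[v]^2-CL$. Together with (23) for a small $\epsilon$, this yields
$$[v]^2+\int_0^Tq_2\,dt+L\le C\big(Q(T)+CL\big). \tag{25}$$

**Part 3. Upper bound for the variation.** Let $\chi=\operatorname{sgn}(Q(t_j)-Q(t_{j-1}))$ on $(t_{j-1},t_j]$, and let $\chi=0$ elsewhere. The left side of (12) equals $\int_0^T\chi\dot Q\,dt$.

Since $\tilde a^2-\tilde b^2=2\tilde a(\tilde a-\tilde b)-(\tilde a-\tilde b)^2$, (24) also gives $|q_1-\frac2p\varrho v\mathbf Dv|\le CG$. Put $\phi=\chi\varrho v$, with $\chi\varrho$ extended by zero to negative times. Using (23) and $q_2\ge0$, we get
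$$\int_0^T\chi\dot Q\,dt\le\frac2p\Big|\int_{\mathbb R}\phi\,\mathbf Dv\,dt\Big|+C[v]^2+\int_0^Tq_2\,dt+CL. \tag{26}$$

By Plancherel's theorem, $[v]^2$ is a constant multiple of $\int|\omega|^\alpha|\hat v|^2d\omega$. Also, $\int_0^\infty|1-e^{-i\omega\tau}|\tau^{-1-\alpha}d\tau=C|\omega|^\alpha$. Therefore
$$\Big|\int_{\mathbb R}\phi\,\mathbf Dv\,dt\Big|\le C\int_{\mathbb R}|\omega|^\alpha|\hat\phi||\hat v|\,d\omega\le C[\phi][v]. \tag{27}$$

It remains to estimate $[\phi]$. Let $\Delta(t)$ be the distance from $t$ to $\{t_0,\dots,t_n\}$. For $s<t$,
$$\phi(t)-\phi(s)=(\chi\varrho)(s)\big(v(t)-v(s)\big)+v(t)\big((\chi\varrho)(t)-(\chi\varrho)(s)\big).$$
The last difference is bounded, and its modulus is at most $C\min\{t-s,1\}$ when $t-s<\Delta(t)$. Thus
$$[\phi]^2\le C[v]^2+C\int_{\mathbb R}v^2\big(1+\Delta^{-\alpha}\big)\,dt .$$
The set $\{\Delta<\rho\}$ has measure at most $4n\rho$, so $(\Delta^{-\alpha})^*(s)\le(4n/s)^\alpha$. The Hardy–Littlewood rearrangement inequality and Lemma 2 give
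$$\int_{\mathbb R}v^2\Delta^{-\alpha}dt\le(4n)^\alpha\int_0^\infty v^*(s)^2s^{-\alpha}ds\le Cn^\alpha[v]^2 .$$
Consequently, $[\phi][v]\le Cn^{\alpha/2}([v]^2+L)$. Combining this with (25)–(27) proves (12). ∎

## Appendix B: Proof of Theorem 3

By symmetry, assume $x(0)>0$. Write the loop as $\mathcal D^\alpha x=x+w$, where $w=b\mathcal N(\delta)x$, and set $w=0$ for negative times. Put
$$\beta=1-\frac\alpha2,\qquad X(t)=\max_{[0,t]}|x|,\qquad\Theta(s,t)=\int_s^tw\,d\tau,$$
$$\eta(T)=\sup\Big\{\frac{|\Theta(s,t)|}{X(t)(t-s)^\beta}:\ 0\le s<t\le T,\ t-s\le1\Big\}.$$
The quotient extends continuously by zero to $s=t$. Hence $\eta$ is continuous on $[0,t_f)$, with $\eta(0)=0$. Part 1 shows that a small $\eta$ forces regular exponential growth. Part 2 shows that such growth keeps $\eta$ small.

**Part 1. A linear estimate.** We claim that there are $\eta_0,c,C>0$, depending only on $\alpha$, with the following property. If $\eta=\eta(T)\le\eta_0$, then $x>0$ on $[0,T]$ and, for $0\le s\le t\le T$,
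$$ce^{(t-s)/2}\le\frac{x(t)}{x(s)}\le Ce^{2(t-s)}, \tag{28}$$
$$|x(t)-x(s)|\le Cx(t)(t-s)^{\alpha/2}\qquad\text{if }t-s\le1. \tag{29}$$

This part uses only the equation $\mathcal D^\alpha x=x+w$, so we may divide $x$ and $w$ by $x(0)$ and assume $x(0)=1$. By (2) and (3), $x=U-R+Z$, where
$$U(t)=\frac1\alpha\Big(e^t+\int_0^te^{t-\tau}w(\tau)\,d\tau\Big),\qquad R(t)=\int_t^\infty r_+\,d\tau,\qquad Z=r_+*w .$$
By (4) and the value of $\int_0^\infty r_+$,
$$0\le R\le\frac{1-\alpha}\alpha,\qquad|R(t)-R(s)|\le C(t-s)^\alpha. \tag{30}$$

Integration by parts gives
$$Z(t)=\int_0^\infty|r_+'(\tau)|\,\Theta(t-\tau,t)\,d\tau .$$
Splitting into intervals of length at most one shows that $|\Theta(t-\tau,t)|\le\eta X(t)(\tau^\beta+\tau)$. Moreover,
$$\Theta(t-\tau,t)-\Theta(s-\tau,s)=\Theta(s,t)-\Theta(s-\tau,t-\tau).$$
For $t-s\le1$, one side or the other shows that this difference has modulus at most $4\eta X(t)\min\{\tau,t-s\}^\beta$. Since $\alpha-2+\beta=\alpha/2-1$, (4) yields
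$$|Z(t)|\le C\eta X(t),\qquad|Z(t)-Z(s)|\le C\eta X(t)(t-s)^{\alpha/2}\quad(t-s\le1). \tag{31}$$
Another integration by parts gives, for $t-s\le1$,
$$|U(t)-e^{t-s}U(s)|=\frac1\alpha\Big|\Theta(s,t)+\int_s^te^{t-\tau}\Theta(s,\tau)\,d\tau\Big|\le C\eta X(t)(t-s)^\beta. \tag{32}$$

Let $\bar U(t)=\max_{[0,t]}|U|$, so that $\bar U\ge1/\alpha$. From (30) and (31), $X\le2\bar U+C\eta X$. Hence $X\le4\bar U$ if $\eta_0$ is small.

We show by induction that $U(k)\ge\bar U(k)/2$ for all integers $0\le k\le T$. This holds for $k=0$. Suppose that it holds for $k$, and let $t\in[k,k+1]\cap[0,T]$. By (32), $\bar U(t)\le e\bar U(k)+C\eta\bar U(t)$. For small $\eta_0$, this gives $\bar U(t)\le3\bar U(k)\le6U(k)$. Using (32) again,
$$\Big|\frac{U(t)}{e^{t-k}U(k)}-1\Big|\le C\eta. \tag{33}$$
If $k+1\le T$ and $\eta_0$ is small, it follows that
$$2U(k)\le U(k+1)\le3U(k),\qquad\bar U(k+1)\le3U(k)\le2U(k+1).$$
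This completes the induction.

These estimates show that $U$ satisfies (28), that $\bar U\le CU$, and that $U\ge(1-C\eta)/\alpha$. Thus
$$R\le\frac{1-\alpha}{1-C\eta}\,U,\qquad|Z|\le C\eta U .$$
After a last reduction of $\eta_0$, we obtain $\alpha U/2\le x\le2U$. This proves positivity and (28). In particular, $x\ge c$ and $X\le Cx$. Since $\beta\ge\alpha/2$, (29) follows from (30)–(32).

**Part 2. Closing the estimate.** Constants may now also depend on $p$, $x(0)$ and $\delta(0)$. Assume that $|b|M_j\le\varepsilon$ for $j<l$. Let $T$ satisfy $\eta(T)\le\eta_0$ and $\delta(T)\le\kappa_l$. By (28),
$$\delta(t)=\delta(0)+\int_0^tx^p\,d\tau\le Cx(t)^p=C\dot\delta(t),\qquad0\le t\le T .$$

Fix $0\le s<t\le T$ with $t-s\le1$. Let $I\subset[s,t]$ be an interval of positive length during which $\delta\in J_j$. The last inequality gives $|I|\le C|J_j|/\kappa_j$. By (18),
$$|b\mathcal N(\delta)|\le C\varepsilon|I|^{-\alpha/2}\ \text{ on }I,\qquad\text{so}\qquad\Big|\int_Iw\,d\tau\Big|\le C\varepsilon X(t)|I|^\beta. \tag{34}$$

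A better bound holds if $\delta$ crosses all of $J_j$ during $I$. Let $x_I$ be the value of $x$ at the left endpoint of $I$. Since $\dot\delta=x^p$,
$$w=x_I^{1-p}\,b\mathcal N(\delta)\dot\delta+b\mathcal N(\delta)\,x\,\big(1-(x/x_I)^{p-1}\big).$$
By (18), the integral of the first term has modulus at most $\varepsilon x_I^{1-p}|J_j|$. By (28), $|J_j|=\int_Ix^p\,d\tau\le Cx_I^p|I|$. In the second term, (28) and (29) give $|1-(x/x_I)^{p-1}|\le C|I|^{\alpha/2}$, which cancels the factor $|I|^{-\alpha/2}$ in (34). Therefore
$$\Big|\int_Iw\,d\tau\Big|\le C\varepsilon X(t)|I|. \tag{35}$$

The interval $[s,t]$ consists of finitely many complete crossings and at most two incomplete ones. Summing (35) over the former and (34) over the latter gives
$$|\Theta(s,t)|\le C\varepsilon X(t)(t-s)^\beta .$$
Hence $\eta(T)\le C\varepsilon$, where $C$ does not depend on $T$, $l$, $b$, the gain or the cells.

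Choose $\varepsilon$ with $C\varepsilon\le\eta_0/2$. Since $\eta$ is continuous and starts at zero, it cannot reach $\eta_0$ while $\delta\le\kappa_l$. Thus (28) holds throughout this period. Its upper bound excludes finite escape, and its lower bound forces $\delta$ to reach $\kappa_l$. This proves the first assertion. If the hypothesis holds for every $l$, then (28) holds on all of $[0,t_f)$. Hence $t_f=\infty$ and $x(t)\ge ce^{t/2}$, which proves the second. ∎
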